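# Exponential dependence on the memory in the limited memory BFGS projection method for constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the iteration count of the limited memory BFGS projection method of Gonçalves and Menezes depends on the memory $m$, for solvable Lipschitz monotone equations. The method is run with the identity as initial matrix, the $m$ most recent pairs and exact projections. Without constraints, the count is at most polynomial in $m$. One linear constraint in $\mathbb R^4$ can make it exponential. For the variant that projects onto the feasible set, a single linear equation needs more than $(2+\sqrt3)^m$ iterations for every $m\ge3$. For the variant that also uses the separating half-space, the worst case over affine feasible sets lies between $(c\kappa)^{2m}$ and $m^5\kappa^{2m}$ for small tolerances, up to factors independent of $m$. Here $\kappa$, assumed large, is the ratio of the Lipschitz constant to the update threshold, and $c$ depends only on the parameters of the method. With unlimited memory, both variants can converge to a point that is not a solution.

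**Keywords:** Monotone nonlinear equations; projection method; limited memory BFGS method; iteration complexity; lower bound.

## 1 Introduction

Let $C\subset\mathbb R^n$ be closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz. We are concerned with the problem

$$F(x_*)=0,\qquad x_*\in C, \tag{1}$$

whose solution set $C^*$ is supposed nonempty.

Many methods for (1) combine a search direction with the hyperplane projection technique of Solodov and Svaiter [9, 10]. For $C=\mathbb R^n$, Zhou and Li [12] proved convergence with limited memory BFGS (L-BFGS) directions. Gonçalves and Menezes [4] proved convergence in the constrained case for all directions satisfying the safeguards

$$\langle F(x_k),d_k\rangle\le-\eta_1\|F(x_k)\|^2,\qquad \|d_k\|\le\eta_2\|F(x_k)\|. \tag{2}$$

In [4, Section 4, example 4] they deduced that a constrained L-BFGS method converges for every finite memory $m$. Their method has two variants: one projects onto $C$, and the other onto the intersection of $C$ with a separating half-space $H_k$.

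This argument needs bounds on the L-BFGS matrices, and the standard bounds are exponential in $m$; see [6] and [7, Lemma 4.1]. Such bounds allow arbitrary secant pairs, so they need not reflect what happens along a run. Moreover, a full-memory BFGS projection method with different pairs is known to converge without constraints [13]. One may therefore ask whether the result of [4] extends to $m=\infty$, or holds with a moderate dependence on $m$.

We show that neither improvement is possible. Let $\kappa=L/\varepsilon$, where $\varepsilon$ is the threshold below which an update is skipped. For the method with exact projections, and for every choice of its parameters, we prove the following.

- If $C=\mathbb R^n$, the iteration count grows at most like $m^5$ (Theorem 4).
- With projections onto $C$, there are a linear $F$ on $\mathbb R^4$, a hyperplane $C$ and a starting point for which more than $(2+\sqrt3)^m$ iterations are needed for every $m\ge3$. For $m=\infty$ the iterates converge to a nonsolution (Theorem 6).
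- With projections onto $C\cap H_k$ and $C$ affine, the count grows at most like $m^5\kappa^{2m}$ (Theorem 4). For large $\kappa$ and small tolerances, nonlinear examples in $\mathbb R^4$, one for each $m\ge2$, need order $(c\kappa)^{2m}$ iterations. Convergence again fails for $m=\infty$ (Theorem 8).

The closest negative results we know concern minimization. They are the failures of BFGS-type methods on nonconvex functions [2, 3, 8] and on nonsmooth convex functions [1, 11]. Our second construction borrows from [2, 8] the plan of prescribing an orbit first and interpolating afterwards. We know of no earlier lower bound in terms of the memory for the methods of [4, 12].

Section 2 collects auxiliary facts. Section 3 states the method and proves the upper bounds. Section 4 contains the lower bounds, and Section 5 some final remarks.

## 2 Notation and preliminary results

Norms are Euclidean. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle p,q\rangle=\operatorname{Re}(p\bar q)$. Transposes refer to the real inner product. Given $m\in\{1,2,\dots,\infty\}$ and an iteration index $k$, we write $\ell=\min\{k,m\}$.

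**Definition 1.** Let $\varepsilon>0$ and pairs $(s_j,y_j)$ with $s_j\ne0$ be given. Put $\rho_j=1/\langle s_j,y_j\rangle$ if $\langle s_j,y_j\rangle\ge\varepsilon\|s_j\|^2$, in which case the pair is *accepted*, and $\rho_j=0$ otherwise. Let $V_j=I-\rho_js_jy_j^T$ and $\Pi_{k,j}=V_{k-1}\cdots V_j$, with $\Pi_{k,k}=I$. The *inverse L-BFGS matrix* is

$$M_k=\Pi_{k,k-\ell}\Pi_{k,k-\ell}^T+\sum_{j=k-\ell}^{k-1}\rho_j(\Pi_{k,j+1}s_j)(\Pi_{k,j+1}s_j)^T. \tag{3}$$

This is the usual product form of the positive definite matrix whose inverse is obtained from $I$ by BFGS updates with the accepted pairs among the last $\ell$. Set $\Gamma_k=\max_{k-\ell\le j\le k}\|\Pi_{k,j}\|$.

**Lemma 1.** *Suppose that $m<\infty$, $\|y_j\|\le L\|s_j\|$ for all $j$, and $\kappa=L/\varepsilon\ge1$. Then*

$$\|M_k^{-1}\|\le1+mL\kappa,\qquad \|M_k\|\le(1+m/\varepsilon)\Gamma_k^2,\qquad \Gamma_k\le\kappa^m.$$

*If the vectors $\hat s_j=s_j/\|s_j\|$, $k-\ell\le j<k$, are within $1/(m\kappa)$ of each other, then $\Gamma_k\le3\kappa$.*

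*Proof.* A BFGS update raises the largest eigenvalue by at most $\rho_j\|y_j\|^2\le L\kappa$, which gives the first bound. The second follows from (3). For an accepted pair, $V_j$ is a projection of norm at most $\rho_j\|s_j\|\|y_j\|\le\kappa$, which gives the third.

If the pair $j'$ is accepted, then $V_{j'}\hat s_{j'}=0$, and hence

$$V_{j'}V_j=V_{j'}\big(I-\rho_j\|s_j\|(\hat s_j-\hat s_{j'})y_j^T\big).$$

Under the additional hypothesis, the last factor has norm at most $1+1/m$. Applying this to consecutive accepted pairs, from right to left, yields $\Gamma_k\le\kappa(1+1/m)^m\le3\kappa$. □

We say that $f$ is *$(c,K)$-monotone* on $S\subset\mathbb C$ if it is $K$-Lipschitz there and $\langle f(p)-f(p'),p-p'\rangle\ge c|p-p'|^2$ for $p,p'\in S$, where $0<c\le K$.

**Lemma 2.** *(a) A $(c,K)$-monotone map on $S$ has a $(c/2,2K^2/c)$-monotone extension to $\mathbb C$.*

*(b) Let $f$ be $(c,K)$-monotone on $\mathbb C$, and take finitely many disjoint discs of radius $r$. One can modify $f$ inside these discs so that it is monotone and $3K$-Lipschitz, and is constantly equal to its original value at each center within distance $re^{-K/c}/2$ of that center.*

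*Proof.* (a) The map $I-(c/K^2)f$ has Lipschitz constant at most $1-c^2/(2K^2)$. Extend it by Kirszbraun's theorem [5], which preserves Lipschitz constants of maps between Euclidean spaces, and solve for $f$.

(b) Let $\zeta$ be a center and $r_1=re^{-K/c}$. The map $g(w)=f(\zeta+w)-f(\zeta)-cw$ is monotone and $K$-Lipschitz. For $|w|\le r$, replace $f(\zeta+w)$ by

$$f(\zeta)+\chi(w)g(w)+cU(w),\qquad \chi(w)=\frac cK\max\{0,\log(|w|/r_1)\}.$$

Here $U(w)$ equals $0$ for $|w|\le r_1/2$, $(2-r_1/|w|)w$ for $r_1/2\le|w|\le r_1$, and $w$ otherwise.

The new map is locally Lipschitz, and in the disc its Jacobian is $\chi Dg+g\nabla\chi^T+cDU$ almost everywhere. We have $\|g\nabla\chi^T\|\le c$ and $0\preceq DU\preceq2I$, with $DU=I$ wherever $\nabla\chi\ne0$. So the Jacobian has positive semidefinite symmetric part and norm at most $3K$. □

## 3 The method and its upper bounds

The method is the following instance of [4, Framework 1].

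---

**Algorithm 1.** L-BFGS projection method

**Step 0.** Choose $x_0\in C$, the memory $m$, and parameters $\gamma,\sigma\in(0,1)$ and $\varepsilon>0$. Set $k=0$.

**Step 1.** Stop if $F(x_k)=0$.

**Step 2.** Form $M_k$ from the pairs $s_j=x_{j+1}-x_j$, $y_j=F(x_{j+1})-F(x_j)$. Put $g_k=M_kF(x_k)$ and $d_k=-g_k$.

**Step 3.** Put $z_k=x_k-\alpha_kg_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\gamma,\gamma^2,\dots\}$ with

$$\langle F(x_k-\alpha g_k),g_k\rangle\ge\sigma\alpha\|g_k\|^2. \tag{4}$$

**Step 4.** Put $\Delta_k=\langle F(z_k),x_k-z_k\rangle$, $\xi_k=\Delta_k/\|F(z_k)\|^2$, $w_k=x_k-\xi_kF(z_k)$ and $H_k=\{x:\langle F(z_k),x-z_k\rangle\le0\}$. Let $x_{k+1}$ be the projection of $w_k$ onto $C$ (*rule C*) or onto $C\cap H_k$ (*rule CH*).

**Step 5.** Increase $k$ by one and return to Step 1.

---

**Remark 1.** (i) Rules CH and C are (14) and (16) of [4]. An exact projection meets every tolerance allowed there, so our lower bounds also apply to the worst case with approximate projections.

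(ii) By monotonicity, the left side of (4) is nonincreasing in $\alpha$. Thus a member $\alpha$ of $\{1,\gamma,\dots\}$ equals $\alpha_k$ if (4) holds at $\alpha$ and fails at $\alpha/\gamma$.

(iii) Let $C$ be affine, and let $E_k$ be the orthogonal projection of $F(z_k)$ onto $C-C$. Then $C\cap H_k=\{x\in C:\langle E_k,x-x_k\rangle\le-\Delta_k\}$ and $\xi_k\|E_k\|^2\le\Delta_k$. Therefore

$$s_k=-\xi_kE_k\quad\text{(rule C)},\qquad s_k=-\frac{\Delta_k}{\|E_k\|^2}E_k\quad\text{(rule CH)}. \tag{5}$$

Under rule CH, $x_{k+1}$ is then also the projection of $x_k$ onto $C\cap H_k$. The two rules coincide if $C=\mathbb R^n$.

We measure complexity by $N_m(\tau)=\inf\{k:\|F(x_k)\|\le\tau\}$. In this section $m<\infty$ and $\kappa\ge1$, and $c,c_1,K$ denote positive constants depending only on $L,\gamma,\sigma,\varepsilon$. Write $t_k=\|z_k-x_k\|$. By (4), $\Delta_k\ge\sigma t_k^2$.

**Lemma 3.** *Under either rule, for every $x_*\in C^*$,*

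$$\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-\|x_k-w_k\|^2, \tag{6}$$

$$t_k\ge\frac{c\|F(x_k)\|}{m\Gamma_k},\qquad \|x_k-w_k\|\ge\frac{c\|F(x_k)\|}{(m\Gamma_k)^2}. \tag{7}$$

*Proof.* Monotonicity gives $x_*\in C\cap H_k$, and $w_k$ is the projection of $x_k$ onto $H_k$. This implies (6), as in [9].

If $\alpha_k=1$, then $t_k\ge\|F(x_k)\|/\|M_k^{-1}\|$. Otherwise (4) fails at $\alpha_k/\gamma$, and so

$$t_k\ge\frac{\gamma\langle F(x_k),g_k\rangle}{(L+\sigma)\|g_k\|}\ge\frac{\gamma\|F(x_k)\|}{(L+\sigma)(\|M_k\|\|M_k^{-1}\|)^{1/2}}.$$

Lemma 1 now gives the first bound in (7). The second follows because $\|x_k-w_k\|\ge\sigma t_k^2/(\|F(x_k)\|+Lt_k)$, and this expression increases with $t_k$. □

The sharper bounds below rest on one observation. A block of very short steps is nearly parallel, and nearly parallel steps produce a moderate matrix.

**Theorem 4.** *Let $m<\infty$, $\kappa\ge1$ and $R\ge\operatorname{dist}(x_0,C^*)$.*

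*(a) For any $C$ and either rule, $N_m(\tau)\le Km^4\kappa^{4m}R^2/\tau^2$.*

*(b) For affine $C$ and rule CH, $N_m(\tau)\le m+Km^5\kappa^{2m}R^2/\tau^2$.*

*(c) For $C=\mathbb R^n$, $N_m(\tau)\le m+Km^5R^2/\tau^2$.*

*Proof.* Part (a) follows by summing (6) and using (7) with $\Gamma_k\le\kappa^m$.

In cases (b) and (c), Remark 1(iii) gives $\sum_j\|s_j\|^2\le R^2$ and $\|s_j\|\ge\|x_j-w_j\|$. Fix $k$ with $m\le k<N_m(\tau)$. Let $D=\max\|s_j\|$ and $\eta=\min\|E_j\|$, both taken over $k-m\le j\le k$. For these $j$,

$$\sigma t_j^2\le\Delta_j=\|s_j\|\|E_j\|\le D\|E_j\|. \tag{8}$$

If $E$ is the projection of $F(x_k)$ onto $C-C$, then

$$\frac{\|E_j-E\|}{\|E_j\|}\le\frac{L(t_j+mD)}{\|E_j\|}\le L\Big(\sqrt{\frac D{\sigma\eta}}+\frac{mD}\eta\Big).$$

Choose $c_1$ so that the right side is at most $1/(4m\kappa)$ whenever $D\le c_1\eta/m^2$. There are two cases.

*Case (i): $D\le c_1\eta/m^2$.* Every $-\hat s_j$ is then within $1/(2m\kappa)$ of $E/\|E\|$. Lemma 1 gives $\Gamma_k\le3\kappa$, and (7) gives $D\ge c\tau/m^2$.

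*Case (ii): $D>c_1\eta/m^2$.* By (7) and (8), $D\eta\ge c\tau^2/(m^2\kappa^{2m})$, so $D\ge c\tau/(m^2\kappa^m)$. If $C=\mathbb R^n$, then $\sigma t_j\le\|E_j\|$, and hence $\tau<\|F(x_j)\|\le(1+L/\sigma)\|E_j\|$. In that situation $\eta\ge c\tau$ and $D\ge c\tau/m^2$.

Summing $D^2$ over disjoint blocks of $m+1$ iterations proves (b) and (c). □

## 4 Lower bounds with one linear constraint

Fix $\gamma,\sigma,\varepsilon$. Write points of $\mathbb R^4$ as $x=(p,u,h)\in\mathbb C\times\mathbb R\times\mathbb R$, use superscripts $p,u,h$ for components, and let $\nu=(0,0,1)$. Both examples have the form

$$C=\{h=0\},\qquad F(x)=Q^Tf(Qx)+\omega(0,-h,u),\qquad Qx=p+Wh. \tag{9}$$

Here $W\ge0$, $0<\omega\le1$, and $f:\mathbb C\to\mathbb C$ is monotone with $f(0)=0$. Thus $F$ is monotone and $0\in C^*$.

At a point $(0,u,0)$ with $u\neq0$, the residual is nonzero but normal to $C$. Near such a point, short steps can keep turning, which is what the proof of Theorem 4(c) excludes without constraints.

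Let $A=a(1+i\lambda)$ with $a\ge\max\{1,2\varepsilon\}$. We will have $f(p_k)=Ap_k$ at the iterates $x_k=(p_k,u_k,0)$ under consideration, and the pairs will satisfy

$$s_j=(q_j,r_j,0),\qquad y_j=Q^TAq_j+\omega r_j\nu,\qquad q_j\ne0,\quad |r_j|\le|q_j|. \tag{10}$$

Such a pair is accepted, with $\rho_j=1/(a|q_j|^2)$. Define $P_jv=v-\rho_j\langle Aq_j,v\rangle q_j$ for $v\in\mathbb C$. Then $V_j$ leaves $h$ unchanged, and

$$QV_jx=P_jQx-\omega\rho_jr_jh\,q_j,\qquad (V_jx)^u=u-\rho_jr_j\big(\langle Aq_j,Qx\rangle+\omega r_jh\big). \tag{11}$$

Since every $s_j$ is orthogonal to $\nu$, (3) also gives

$$M_k\nu=\Pi_{k,k-\ell}\,\nu,\qquad (M_k\nu)^h=1. \tag{12}$$

### 4.1 A linear equation for rule C

Take $\omega=1$, $f(p)=Ap$, $\phi=5\pi/12$ and $\lambda=\tan\phi=2+\sqrt3$. Then $F$ is linear and $0$ is its only zero. In this subsection $a$ is large. The constants in $O(\cdot)$ depend only on $\gamma,\sigma$, and $o(1)$ refers to $a\to\infty$, uniformly in $k$ and $m$.

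Condition (4) is equivalent to

$$\alpha\le\bar\alpha_k:=\frac{\langle F(x_k),g_k\rangle}{a|Qg_k|^2+\sigma\|g_k\|^2}.$$

Put

$$\Lambda_k=a\lambda^\ell,\qquad v_k=QM_k\nu,\qquad \chi_k=a\Lambda_k|Ap_k|,\qquad \beta_j=\arg(q_j/A),\qquad\beta_{-1}=-\pi/3.$$

Let $\vartheta_j\in(-\pi/2,\pi/2]$ be congruent to $\beta_j-\beta_{j-1}-\pi/3$ modulo $\pi$.

The next lemma concerns a point $x_k\in C$ and any list of pairs of the form (10). It does not require $s_j=x_{j+1}-x_j$.

**Lemma 5.** *Let $3\le m\le\infty$ and let $a$ be large. Suppose that (10) holds for $j<k$, that $3/4\le u_k\le1$, and that $|W/a-1|$, $\chi_k$ and $\sum_{j<k}|\vartheta_j|$ are at most $a^{-1/4}$.*

*(a) We have $\lambda^{-1}-o(1)\le|v_k|/\Lambda_k\le1+o(1)$, and $|v_k|/\Lambda_k=1+o(1)$ if $k\le m$. Moreover,*

$$\begin{aligned}g_k&=u_kM_k\nu+O(\chi_k\Lambda_k),& Qg_k&=u_kv_k+O(\chi_k\Lambda_k),\\ g_k^h&=u_k+O(\chi_k),& \langle F(x_k),g_k\rangle&=u_k^2+O(\chi_k),\end{aligned} \tag{13}$$

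*and $\bar\alpha_k=(1+o(1))/(a|v_k|^2)$.*

*(b) Let $\gamma^2\bar\alpha_k\le\alpha_k\le\bar\alpha_k$, with $\alpha_0\le\gamma^{1/5}a^{-3}$ if $k=0$. Then $F(z_k)^h>0$, and $s_k=-\xi_kE_k$ satisfies $q_k\ne0$, $\beta_k=\arg v_k+O(\chi_k)$ and*

$$\vartheta_k=O\Big(\chi_k+\frac1{a\Lambda_k}\Big),\qquad |Aq_k|=O(\Lambda_k^{-3}),\qquad 0<-r_k=O\Big(\frac{|q_k|}{a\Lambda_k}\Big). \tag{14}$$

*Proof.* (a) The map $P_j$ is the projection along $q_j$ onto $(Aq_j)^\perp$. Since $2\phi-\pi/2=\pi/3$,

$$P_je^{i\beta}=\frac{\sin(\phi+\beta_j-\beta)}{\cos\phi}\,e^{i(\beta_j+\pi/3)}. \tag{15}$$

In a product of consecutive $P_j$, each factor after the first therefore multiplies lengths by $\sin(\phi+\vartheta_j)/\cos\phi=\lambda(1+O(\vartheta_j))$. A product of $l$ factors has norm $O(\lambda^l)$, and for $k\ge1$,

$$|P_{k-1}\cdots P_{k-\ell}W|=(1+o(1))\,a\lambda^{\ell-1}\frac{|\sin(\phi+(k-\ell)\pi/3)|}{\cos\phi}.$$

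The last fraction takes three values, all in $[1,\lambda]$, and equals $\lambda$ if $k=\ell$. By (11) and (12), $v_k$ differs from $P_{k-1}\cdots P_{k-\ell}W$ by $O(\lambda^\ell/a)$. Together with $v_0=W$, this proves the estimates of $|v_k|$. The last application of (11) also shows that

$$\operatorname{dist}\big(v_k,\ \mathbb Re^{i(\beta_{k-1}+\pi/3)}\big)\le1/a. \tag{16}$$

Again by (11), $\|\Pi_{k,j}\|$ and $\|Q\Pi_{k,j}\|$ are $O(a\lambda^{k-j})$. Hence $\|M_k\nu\|=O(\Lambda_k)$, while $\|M_k\|$ and $\|QM_k\|$ are $O(\Lambda_k^2)$. Now (13) follows from $F(x_k)=u_k\nu+O(\chi_k/\Lambda_k)$ and $g_k^h=\langle M_k\nu,F(x_k)\rangle$. The estimate of $\bar\alpha_k$ follows from (13).

(b) We have $E_k=(A(p_k-\alpha_kQg_k),\alpha_kg_k^h,0)$, and $\alpha_k$ has exact order $1/(a\Lambda_k^2)$. So (13) gives

$$q_k=\xi_k\alpha_ku_kAv_k(1+O(\chi_k)),\qquad r_k=-\xi_k\alpha_ku_k(1+O(\chi_k)), \tag{17}$$

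$$F(z_k)^h=u_k\big(1-\alpha_kW\operatorname{Re}(Av_k)\big)+o(1).$$

We claim that $\alpha_kW\operatorname{Re}(Av_k)$ stays below a constant less than $1$. For $k=0$ it is at most $\gamma^{1/5}+o(1)$. For $k\ge1$ it is at most

$$\frac{a\,|\cos\arg(Av_k)|}{|v_k|\cos\phi}+o(1).$$

For $k=1$ this equals $1/(\sqrt2\sin\phi)+o(1)<3/4$, by (16). For $k\ge2$ we have $|v_k|\ge(1-o(1))a\lambda^2$, because $m\ge3$, and the expression is below $1/3$. This proves the claim.

Thus $F(z_k)^h$ is bounded below by a positive constant. As $0<\Delta_k\le\alpha_k\langle F(x_k),g_k\rangle$, we obtain $0<\xi_k=O(\alpha_k)$. The remaining assertions follow from (16) and (17). □

We now choose the starting point so that $p_k\to0$ when $m=\infty$.

**Theorem 6.** *For all $\gamma,\sigma\in(0,1)$ and $\varepsilon>0$ there are an invertible monotone linear map $F$ on $\mathbb R^4$, a hyperplane $C\ni0$ and a point $x_0\in C$ for which Algorithm 1 with rule C has both of the following properties.*

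*(a) For $m=\infty$, the iterates converge to a point that does not solve (1).*

*(b) For every finite $m\ge3$, $N_m(1/2)>(2+\sqrt3)^m$.*

*Proof.* (a) We first keep the line search away from its discontinuities. Let $X_k=1/((a+\sigma)a^2\lambda^{2k})$. There are arbitrarily large $a$ with

$$\operatorname{dist}(\log_\gamma X_k,\mathbb Z)\ge2^{-k}/5\qquad\text{for all }k\ge0, \tag{18}$$

since the excluded values of $\log_\gamma X_0$ have measure at most $4/5$ modulo $1$. Take such an $a$, and let $\alpha_k^\circ$ be the largest power of $\gamma$ not exceeding $X_k$. In particular, $\alpha_0^\circ\le\gamma^{1/5}a^{-3}$.

Let $\mathcal K$ be the set of sequences $(W,p_0,p_1,\dots)$ with

$$|W/a-1|\le a^{-1/4},\qquad \chi_k\le a^{-1/2}\lambda^{-2k}\quad\text{for all }k.$$

This set is convex, and compact in the supremum norm. Given an element of $\mathcal K$, put $u_0=1$ and define recursively

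$$x_k=(p_k,u_k,0),\quad \alpha_k=\min\{\alpha_k^\circ,\bar\alpha_k\},\quad s_k=-\xi_kE_k,\quad y_k=F(s_k),\quad u_{k+1}=u_k+r_k.$$

Lemma 5 applies for every $k$ by induction. Indeed, its part (a) gives $\alpha_k\ge\gamma^2\bar\alpha_k$, and (14) gives $|r_k|\le|q_k|$, $\sum|\vartheta_j|=O(a^{-1/2})$ and $\sum|r_j|=o(1)$.

By (11) and (12), $v_{k+1}=P_kv_k+O(1/a)$. Using (15) and $\beta_k=\arg v_k+O(\chi_k)$, we get $|v_{k+1}|=\lambda|v_k|(1+O(a^{-1/2}3^{-k}))$. So $\lambda^{-k}|v_k|$ has a limit $v_\infty>0$, and

$$|v_k|=v_\infty\lambda^k\big(1+O(a^{-1/2}3^{-k})\big). \tag{19}$$

Define a new sequence by

$$W'=aW/v_\infty,\qquad p_k'=-\sum_{j\ge k}q_j.$$

From (19) at $k=0$ we have $W'/a=1+O(a^{-1/2})$. From (14) we have $a\Lambda_k|Ap_k'|=O(a^{-1}\lambda^{-2k})$. Thus $\mathcal K$ is mapped into itself. The map is continuous, because each $q_k$ and $v_k$ depends continuously on finitely many entries and the limits are uniform. Schauder's theorem provides a fixed point. At that point $s_k=x_{k+1}-x_k$ and $v_\infty=a$.

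It remains to check the line search. By (11) and (14), $M_k\nu=(v_k-W,O(k/a),1)$, so $\|M_k\nu\|=|v_k|+O(a+k)$. Then (13), (19) and $\lambda>3$ give

$$\bar\alpha_k=\frac{1+O(\chi_k+(1+k)/\Lambda_k)}{(a+\sigma)|v_k|^2}=X_k\big(1+O(a^{-1/2}3^{-k})\big).$$

By (18), $\alpha_k^\circ$ is the largest power of $\gamma$ not exceeding $\bar\alpha_k<1$. Hence $\{x_k\}$ is the sequence generated by Algorithm 1. It converges to $(0,u_\infty,0)$ with $u_\infty\ge3/4$, which is not a solution.

(b) Keep $F$ and $x_0$. The run with memory $m$ agrees with the previous one up to $x_m$. We show by induction that Lemma 5 applies for $m\le k\le m+\lambda^m$, where $\Lambda_k=a\lambda^m$.

Whenever its hypotheses hold, the line search returns $\alpha_k\in(\gamma\bar\alpha_k,\bar\alpha_k]$, so (14) is valid. Using (14) at the earlier indices, we find

$$\chi_k\le\chi_m+O\big((k-m)a^{-1}\lambda^{-2m}\big)=O(a^{-1/2}\lambda^{-m}),$$

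$$\sum_{j<k}|\vartheta_j|=O(a^{-1/2}),\qquad \sum_{j<k}|r_j|=o(1).$$

These estimates close the induction for large $a$, independently of $m$. Throughout this range, $\|F(x_k)\|\ge u_k-o(1)>1/2$. □

### 4.2 The exponent $2m$ for rule CH

Now take $W=0$ in (9). We construct $f$ from a model orbit, in which the normal residual $\omega u_k$ is frozen at $1$.

Put $T=10/\gamma$ and $b=1-T^{-2}$. Fix $a\ge\max\{1,2\varepsilon\}$ such that $b/a$ is a power of $\gamma$. The large parameter is now $\lambda$, chosen so that $\lambda^{-2}$ is a power of $\gamma$. Until the end of Lemma 7, constants depend only on $\gamma,\sigma,\varepsilon$, and $o(1)$ refers to $\lambda\to\infty$. Let $2\le m\le\infty$ and set

$$e_k=(-i)^k,\qquad n_k=e_k+\lambda e_{k+1},\qquad \alpha_k=(b/a)\lambda^{-2\ell}.$$

Note that $An_k=a(1+\lambda^2)e_k$ and $n_k\perp n_{k-1}$.

Each $q_j$ will be a real multiple of $n_j$, so that $P_j=I-n_je_j^T$. This gives $P_je_j=-\lambda e_{j+1}$, $P_je_{j+1}=e_{j+1}$ and $P_{j+1}n_j=-(1+\lambda^2)e_{j+2}$. The planar matrix (3) built from the pairs $(n_j,An_j)$ is therefore $\bar M_0=I$ and, for $k\ge1$,

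$$\bar M_k=\mu_\ell\,e_ke_k^T+\frac{n_{k-1}n_{k-1}^T}{a(1+\lambda^2)},\qquad \mu_1=1+\lambda^2,\quad \mu_{l+1}=\lambda^2\mu_l+\frac{1+\lambda^2}a. \tag{20}$$

In particular, $\mu_l=\lambda^{2l}(1+O(\lambda^{-2}))$.

Let $\varphi_k=\psi_k\lambda^{-\ell}$, where $\psi_0$ is the positive root of $\psi_0=b(\psi_0+T)+1/\psi_0$, and

$$\psi_k=T\quad(1\le k<m),\qquad \psi_k=(2-b)^{-1/2}\quad(k\ge m).$$

All $\psi_k$ exceed $0.99$. The model iterates, directions and *trial points* $\zeta_k,\zeta_k'$ are given by

$$A\bar p_k=\varphi_ke_k+\varphi_{k+1}e_{k+1},\quad \bar g_k=\bar M_kA\bar p_k,\quad \zeta_k=\bar p_k-\alpha_k\bar g_k,\quad \zeta_k'=\bar p_k-\frac{\alpha_k}\gamma\bar g_k.$$

Define $\theta_k$ by

$$\varphi_k+\varphi_{k+2}=a\alpha_k\big(\langle n_k,\bar g_k\rangle+1/\theta_k\big). \tag{21}$$

Let $\mathbb D=\{p:|ap|\le2\lambda^{-m-1}\}$, with $\mathbb D=\{0\}$ if $m=\infty$. Let $S$ consist of $\mathbb D$, the model iterates and the trial points. Writing $\Phi(p)=f(p)-ia\lambda p$, prescribe

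$$f(p)=Ap\ \text{ on }\mathbb D\cup\{\bar p_k\}_k,\qquad f(\zeta_k)=\theta_kn_k,\qquad \Phi(\zeta_k')=\Phi(\zeta_k)/\gamma-4\varphi_ke_k.$$

For $k\ge m$, increasing $k$ by one multiplies all these points and values by $-i$, so they have period four.

**Lemma 7.** *For large $\lambda$, uniformly in $k$ and $m$, the following hold.*

*(a) $\theta_k=b\varphi_k(1+O(1/\lambda))$.*

*(b) $\langle f(\zeta_k),\bar g_k\rangle+1\ge\sigma\alpha_k(|\bar g_k|^2+1)+(1-\sigma)/2$, and $\langle f(\zeta_k'),\bar g_k\rangle+1\le-1$.*

*(c) $\Phi$ is $(c,K)$-monotone on $S$, and $|\zeta-p|\ge c\max\{|\zeta|,|p|\}$ for every trial point $\zeta$ and every other $p\in S$. The constants $c,K$ do not depend on $\lambda$ or $m$.*

*Proof.* (a) By (20), $\langle n_k,\bar g_k\rangle=\mu_\ell\varphi_k$ for $k\ge1$, while $\langle n_0,\bar g_0\rangle=\psi_0+T$. Multiply (21) by $\lambda^\ell$. In each of the three cases defining $\psi_k$, the result is

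$$b/(\lambda^\ell\theta_k)=1/\psi_k+O(1/\lambda).$$

This proves (a). For $k\ge m$ the error is $O(\lambda^{-2})$.

(b) Direct computation gives

$$a\bar p_k=\frac{(\varphi_k-\lambda\varphi_{k+1})e_k+(\lambda\varphi_k+\varphi_{k+1})e_{k+1}}{1+\lambda^2}.$$

Thus $a\bar p_k=(\varphi_k/\lambda)(e_{k+1}+o(1))$ for $k<m$, and $|a\bar p_k|\le\sqrt2\lambda^{-m-1}$ for $k\ge m$. Also, $a\alpha_k\bar g_k=b\varphi_k(e_k+O(\lambda^{-2}))$ for $k\ge1$, and $a\alpha_0\bar g_0=b(\psi_0e_0+Te_1/\lambda)$. Consequently

$$a\zeta_k=-b\varphi_k(e_k+o(1)),\qquad a\zeta_k'=-(b/\gamma)\varphi_k(e_k+o(1)). \tag{22}$$

Since $\Phi(\zeta_k)=\theta_kn_k-A\bar p_k+a\bar p_k+i\lambda a\alpha_k\bar g_k$, we obtain for $k\ge1$

$$\Phi(\zeta_k)=-(1-b)\varphi_ke_k+\big(\lambda(\theta_k-b\varphi_k)-\varphi_{k+1}\big)e_{k+1}+O(\varphi_k/\lambda). \tag{23}$$

For $k=0$ there is an additional term $bTe_0$, which turns the coefficient of $e_0$ into $-1/\psi_0$. In all cases $|\Phi(\zeta_k)|=O(\varphi_k)$ and $\langle\Phi(\zeta_k),e_k\rangle\le-c\varphi_k$. For $k\ge m$, (23) gives $|\Phi(\zeta_k)|\le2\lambda^{-m}$.

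The first inequality in (b) now follows from $\alpha_k\le1$ and

$$\theta_k\langle n_k,\bar g_k\rangle\ge b\psi_k^2-o(1),\qquad \alpha_k|\bar g_k|^2=b\psi_k^2/a+o(1).$$

For the second, note that $\zeta_k'-\bar p_k$ is parallel to $\bar g_k$. Hence

$$\langle f(\zeta_k'),\bar g_k\rangle=\langle\Phi(\zeta_k'),\bar g_k\rangle+\langle A\bar p_k-a\bar p_k,\bar g_k\rangle\le-4\psi_k^2+\psi_k^2+o(1)\le-2.$$

(c) The preceding estimates show that $|\Phi(p)|=O(|p|)$ and $\langle\Phi(p),p\rangle\ge c|p|^2$ on $S$. Assign level $\ell$ to $\zeta_k$ and $\zeta_k'$, level $k+1$ to $\bar p_k$ for $k<m$, and level $m+1$ to $\mathbb D$.

For two points of different levels, the smaller modulus is $O(1/\lambda)$ times the larger, which gives all the claims for that pair. On $\mathbb D$ we have $\Phi(p)=ap$.

Consider two points of the same level $l\le m$. Their moduli and their distance have exact order $\lambda^{-l}$, so only strong monotonicity remains to be checked. Up to relative errors $o(1)$, both points lie on the coordinate axes. The following cases cover all such pairs.

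- *Points on opposite rays.* The claim follows from $\langle\Phi(p),p\rangle\ge c|p|^2$.
- *The points $\zeta_k,\zeta_k'$.* Their difference $\zeta_k'-\zeta_k$ has direction $-e_k+o(1)$, and $\langle\Phi(\zeta_k')-\Phi(\zeta_k),-e_k\rangle\ge4\varphi_k$.
- *Trial points of level $m$ on perpendicular rays.* At all eight trial points of that level, the complex quotient $\Phi(\zeta)/\zeta$ has the same imaginary part up to $o(1)$. This common part contributes nothing to $\langle\Phi(p)-\Phi(p'),p-p'\rangle$, and the real parts are at least $c$.
- *The point $\bar p_{m-1}$ and a trial point $\zeta$ of level $m$.* In units of $\lambda^{-m}/\gamma$, the vector $\Phi(\bar p_{m-1})=a\bar p_{m-1}$ has length $10+o(1)$, while $|a\zeta|\le1$ and $|\Phi(\zeta)|\le6$. In the corresponding squared units,
$$a\langle\Phi(\bar p_{m-1})-\Phi(\zeta),\bar p_{m-1}-\zeta\rangle\ge100-10-60-6-o(1)>20.$$

This completes the proof. □

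We next turn the model into an actual run.

**Theorem 8.** *For all $\gamma,\sigma\in(0,1)$ and $\varepsilon>0$ there are $c,L_0>0$ such that every $L\ge L_0$ admits a constant $c_L>0$ with the following property. Let $2\le m\le\infty$ and $0<\tau\le c_LR$. Then there are a monotone $L$-Lipschitz map $F$ on $\mathbb R^4$ with $F(0)=0$, a hyperplane $C\ni0$ and a point $x_0\in C$ with $\|x_0\|\le R$, for which Algorithm 1 with rule CH satisfies*

$$N_m(\tau)\ge c_L\,(c\kappa)^{2m}R^2/\tau^2\qquad\text{if }m<\infty,$$

*and converges to a point that does not solve (1) if $m=\infty$.*

*Proof.* Take the largest $\lambda\le L/(4a)$ for which $\lambda^{-2}$ is a power of $\gamma$. Then $\lambda\ge c\kappa$, and Lemma 7 applies if $L_0$ is large. Let $\delta>0$ be small and $0<\omega\le\delta^2$. In this proof, constants in $O(\cdot)$ may depend on $\lambda$, but not on $k,m,\delta,\omega$. Set $x_0=(\bar p_0,1/\omega,0)$ and $G_k=\omega u_k$.

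*One iteration.* Call iteration $k$ *regular* if:

- the earlier pairs satisfy (10), with $q_j\in\mathbb Rn_j$ and $|r_j|\le\delta|q_j|$;
- $|G_k-1|\le\delta$;
- $f(p_k)=Ap_k$ and $|Ap_k-A\bar p_k|\le2\sqrt\delta\,\lambda^{-\ell}$.

Suppose this is the case. A product of $l$ consecutive $P_j$ has norm at most $2\lambda^l$, so (11) gives

$$\Pi_{k,j}=\operatorname{diag}(P_{k-1}\cdots P_j,1,1)+O(\delta\lambda^{k-j}).$$

By (3) and (12), $M_k=\operatorname{diag}(\bar M_k,1,1)+O(\delta\lambda^{2\ell})$, and $M_k\nu-\nu$ is orthogonal to $\nu$ with norm $O(\delta\lambda^\ell)$. Since $F(x_k)=(Ap_k,0,G_k)$ and $Ap_k=O(\lambda^{-\ell})$,

$$g_k=(\bar M_kAp_k,0,1)+O(\delta\lambda^\ell),\qquad g_k^h=1+O(\delta). \tag{24}$$

For every $\alpha$ we also have

$$\langle F(x_k-\alpha g_k),g_k\rangle=\langle f(p_k-\alpha g_k^p),g_k^p\rangle+G_kg_k^h. \tag{25}$$

Suppose that the model step size $\alpha_k$ is used and that $f(z_k^p)=\theta n_k$, where $\theta\in[\theta_k/2,2\theta_k]$. Then $E_k=(\theta n_k,\omega\alpha_kg_k^h,0)$. By (5), (24) and (25), $Aq_k=-\Theta e_k$, where $\Theta$ is continuous in $\theta$ and

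$$\Theta=a\alpha_k\big(\langle n_k,\bar M_kAp_k\rangle+1/\theta\big)+O(\delta\lambda^{-\ell})>0. \tag{26}$$

Furthermore,

$$|r_k|=O(\omega\lambda^{-\ell}|q_k|)\le\delta|q_k|,\qquad G_{k+1}-G_k=O(\omega^2\lambda^{-2\ell}). \tag{27}$$

*The first $m$ iterations.* We define these recursively, before extending $f$. Let $k<m$ be regular with $p_k=\bar p_k$. By (21), (26) and the intermediate value theorem, some $\theta=\theta_k(1+O(\delta))$ gives $\Theta=\varphi_k+\varphi_{k+2}$. This means $p_{k+1}=\bar p_{k+1}$. By (27), the accumulated change of $G$ is $O(\omega^2)$, so iteration $k+1$ is regular.

In the set $S$, replace $\zeta_k$ by $p_k-\alpha_kg_k^p$, with $f$-value $\theta n_k$. Replace $\zeta_k'$ by $p_k-\alpha_kg_k^p/\gamma$, keeping its $f$-value. These changes to points and values have relative size $O(\delta)$. By the separation in Lemma 7(c), for small $\delta$ that assertion survives all of them, with its constants changed by at most a factor of two.

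*The map $f$.* Extend $\Phi$ by Lemma 2(a), and put $f(p)=\Phi(p)+ia\lambda p$. This map is strongly monotone. Its Lipschitz constant exceeds $a\lambda$ by at most a constant independent of $\lambda$.

If $m<\infty$, apply Lemma 2(b) at the four points $\zeta_k$, $k\ge m$. Use disjoint discs of radius proportional to $\lambda^{-m}$ that contain no other point of $S$. The resulting $f$ keeps all prescribed values. It equals $\theta_kn_k$ within distance $\varrho\lambda^{-m}$ of $\zeta_k$ for $k\ge m$, where $\varrho>0$ does not depend on $m,\delta,\omega$. For large $L_0$, the maps $f$ and $F$ are monotone with Lipschitz constant at most $4a\lambda\le L$.

By (24), (25), Lemma 7(b) and Remark 1(ii), the line search returns the model step $\alpha_k$ for $k<m$. So Algorithm 1 reproduces the iterations defined above. If $m=\infty$, then $p_k\to0$ and $G_k\to G_\infty\ge1-\delta$, which proves the last assertion of the theorem.

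*The later iterations.* Let $m<\infty$. We claim that every $k$ with $m\le k\le m+\delta^2\omega^{-2}\lambda^{2m}$ is regular, and that

$$Ap_k=\tilde\varphi_ke_k+\tilde\varphi_{k+1}e_{k+1},$$

with both coefficients within $\sqrt\delta\,\lambda^{-m}$ of $\varphi_m$. This holds for $k=m$.

Suppose it holds up to $k$. By (24), the points $p_k-\alpha_kg_k^p$ and $p_k-\alpha_kg_k^p/\gamma$ are within $O(\sqrt\delta\,\lambda^{-m})$ of $\zeta_k$ and $\zeta_k'$. For small $\delta$, Lemma 7(b), (25) and the Lipschitz continuity of $f$ show that the line search returns $\alpha_k$. Moreover, $f(z_k^p)=\theta_kn_k$ exactly. Hence $\tilde\varphi_{k+2}=\Theta-\tilde\varphi_k$, and (20), (21) and (26) give

$$\tilde\varphi_{k+2}-\varphi_m=(b\mu_m\lambda^{-2m}-1)(\tilde\varphi_k-\varphi_m)+O(\delta\lambda^{-m}).$$

The first factor has modulus at most $1/2$, so the bound on the coefficients persists. It implies $p_{k+1}\in\mathbb D$, and hence $f(p_{k+1})=Ap_{k+1}$. By (27), $|G_{k+1}-1|=O(\delta^2)\le\delta$ in the stated range. This proves the claim.

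Since $\|F(x_k)\|\ge G_k>1/2$ at regular iterations, we have

$$N_m(1/2)\ge\delta^2\omega^{-2}\lambda^{2m},\qquad\|x_0\|\le2/\omega.$$

Finally, take $\omega=4\tau/R$, and replace $F$ by $x\mapsto2\tau F(x/(2\tau))$ and $x_0$ by $2\tau x_0$. This scales the iterates and residuals by $2\tau$ and preserves the Lipschitz constant. The theorem follows with $c_L=\delta^2/16$. □

**Remark 2.** (i) Along the iterations used in both proofs, $F(z_k)^h>0$. By (5), the same points then satisfy the optimality conditions of the projection when $C$ is replaced by the half-space $\{h\ge0\}$. The lower bounds therefore also hold for that half-space, and for the box $[-R,R]^3\times[0,R]$ with $R\ge\|x_0\|$.

(ii) Every pair in those iterations is accepted, so the treatment of skipped pairs plays no role.

(iii) In the example of Theorem 6, (13) shows that $\|d_m\|/\|F(x_m)\|$ has order $(2+\sqrt3)^m$. Thus the constant $\eta_2$ in (2) must grow exponentially with $m$, even for a fixed linear problem.

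## 5 Final remarks

The convergence result for the L-BFGS instance of [4] does not extend to unlimited memory under either projection rule. It also admits no complexity bound polynomial in the memory, although such a bound holds without constraints. For rule CH on affine sets, Theorems 4(b) and 8 show that the exponent $2m$ of $\kappa$ and the factor $R^2/\tau^2$ are both sharp.

Some questions remain open. For rule C, and for rule CH on general convex sets, we have not determined whether the exponent $4m$ in Theorem 4(a) is attained. Our examples use specially chosen starting points, exact arithmetic and large constants, so they do not describe typical runs. We also have not treated a scaled initial matrix, or pairs formed from $z_k-x_k$ as in [13]. The latter are a natural candidate for removing the exponential dependence, since both examples rely on all stored steps being parallel to the constraint.
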